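# When does a critical point process determine its latent Gaussian field?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critical point process is a function of a latent Gaussian field. This paper asks when the field is in turn a function of the point pattern. Consider a stationary Gaussian field on $\mathbb R^d$ with $C^{2+\varepsilon}$ paths and spectral density $f$. Let $\sigma=(2\pi)^{-d}|\{f>0\}|$, and let $\rho$ be the intensity of the critical points whose index lies in a given set. If $d\rho<\sigma$, their locations do not determine the field, even up to sign. Suppose now that $f$ is continuous and positive on a bounded open set with negligible boundary, and zero elsewhere. If $d\rho>\sigma$ and the pattern includes the maxima or the minima, the locations determine the field up to sign. When heights are recorded as well, the threshold is $(d+1)\rho=\sigma$, for every set of indices. The case of equality is left open. The main tool is a maximal rank theorem for sampling gradients of band-limited functions at critical points.

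## 1. Introduction

A smooth random surface is often summarized by its peaks, for instance in cosmology [5], oceanography and brain imaging. Chevallier, Coeurjolly and Waagepetersen [8] proposed the critical points of a latent Gaussian field as a model for spatial point patterns. They studied its intensity functions, its simulation and the asymptotics of its summary statistics. In their construction the field determines the pattern. The aim of this paper is to decide when the converse holds, that is, when the latent field can be read off one realization of the pattern in the whole space.

Related questions have been studied for level crossings. On the line, Logan [15] showed that, under additional conditions, a signal with less than one octave of bandwidth is determined by its zeros up to a factor. Bar-David [4] gave a negative result for Gaussian processes. In the plane, the uniqueness results of [10] use level curves, which carry far more information than isolated points.

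For samples at fixed locations, Landau [14] proved that stable recovery of functions with spectrum in $S$ requires density at least $(2\pi)^{-d}|S|$. Density alone does not decide uniqueness [17]; see [18] for recent results at the critical density. These results concern scalar samples at locations that do not depend on the signal.

Our first contribution, Theorem 1, shows that each observed location is worth at most $d$ samples, and at most $d+1$ if its height is given. Below the resulting rate, no estimator recovers a $C^{2+\varepsilon}$ field with a spectral density. This covers the Matérn fields with $\nu>2$ and the Bargmann–Fock field.

Next, Theorem 2 shows that these rates are attained for band-limited fields satisfying condition (C.2) below. When heights are not observed, we assume that the pattern includes the maxima or the minima. For example, a planar field with flat spectrum on a disc has only $0.77$ critical points per Landau degree of freedom, yet their unlabelled locations determine it up to sign. Above the threshold for locations, the point process is also maximally rigid. The criteria for maximal rigidity in [12, 13] are linear and use zeros of the structure factor, whereas ours is nonlinear.

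Our last contribution, Theorem 3, addresses a difficulty specific to $d\ge2$. A critical point imposes $d$ equations on a single function, and the equations from different points may be redundant. For polynomials and generic points this is the subject of the Alexander–Hirschowitz theorem [1]. Critical points are not generic, since the field selects them. Under (C.2), we prove that the equations nevertheless have maximal rank on every stationary set of uniformly non-degenerate critical points.

Several ideas are borrowed. Differentiating a family of degenerate interpolation problems goes back to Terracini; see [9, 11]. We also use von Neumann dimension [16], a cut-off argument in the spirit of [7], and Landau's eigenvalue count [14].

Section 2 gives the background. Section 3 states the results on recovery and discusses examples. Section 4 presents the maximal rank theorem, and Section 5 lists open questions. Proofs are in the appendices.

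## 2. Background on random fields and point processes

### 2.1. Critical point processes

Let $\mathbf X=\{X(t),t\in\mathbb R^d\}$ be a centered stationary Gaussian field with unit variance, gradient $X'$ and Hessian $X''$. Isotropy is not assumed. As in [8], for a non-empty $\mathcal L\subseteq\{0,\dots,d\}$, let $\mathbf Y_{\mathcal L}$ be the set of critical points whose index (the number of negative eigenvalues of $X''$) lies in $\mathcal L$. Its intensity is $\rho_{\mathcal L}$. We call $\mathcal L$ symmetric if $\mathcal L=d-\mathcal L$.

We write $W_n=[0,n)^d$. The letter $\kappa$ denotes constants that may change from line to line.

### 2.2. Observation schemes

Let $D$ be a $\mathbb Z^d$-periodic open set with volume fraction $p>0$. The main case is $D=\mathbb R^d$. Put $\mathbf Y=\mathbf Y_{\mathcal L}\cap D$. We consider two kinds of data, labelled by the number $q$ of real numbers recorded per point:

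- $q=d$: the set $\mathbf Y$, without indices;
- $q=d+1$: the set $\{(y,X(y)):y\in\mathbf Y\}$.

The data *determine* $\mathbf X$ if $\mathbf X=\Psi(\text{data})$ a.s. for a measurable map $\Psi$, which may depend on the law of $\mathbf X$. They determine $\mathbf X$ *up to sign* if $\mathbf X\in\{\pm\Psi(\text{data})\}$ a.s.

Set $k_0=d+1-q$. The $k$-jet of $h$ at $y$ is
$$j^k_yh=\{\partial^\alpha h(y)\}_{k_0\le|\alpha|\le k}.$$
Thus $j^1_yh\in\mathbb R^q$ is the gradient, together with the value when $q=d+1$.

### 2.3. Dimension of stationary subspaces

A random object is called *stationary* if its joint law with $\mathbf X$, and with the objects already introduced, is $\mathbb Z^d$-invariant. It need not be a function of $\mathbf X$, and we enlarge the probability space when needed. For a stationary point set $A$, let $\rho(A)=\mathbb E\,\#(A\cap W_1)$.

Consider stationary closed subspaces $E$ of $L^2(\mathbb R^d)$ or of $\ell^2(A)=\bigoplus_{y\in A}\mathbb R^{n_y}$, and stationary operators $T$ whose norm is bounded by a constant. Put
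$$\tau(T)=\mathbb E\operatorname{Tr}(\mathbf 1_{W_1}T\mathbf 1_{W_1}),\qquad \|T\|_2^2=\tau(T^*T),\qquad \operatorname{Dim}E=\tau(P_E),$$
where $P_E$ is the orthogonal projection onto $E$.

The Paley–Wiener space $PW_S$ of real $L^2$ functions with spectrum in $S$ has $\operatorname{Dim}PW_S=(2\pi)^{-d}|S|$. If $n_y\equiv q$, then $\operatorname{Dim}\ell^2(A)=q\rho(A)$.

On spaces of finite $\operatorname{Dim}$, the mass transport principle gives $\tau(TT')=\tau(T'T)$. The standard rules follow [16, Chapter 1]:

- $\operatorname{Dim}E=\operatorname{Dim}\ker T+\operatorname{Dim}\overline{TE}$ for $T$ defined on $E$;
- nested subspaces with the same $\operatorname{Dim}$ coincide a.s.;
- $\operatorname{Dim}$ is continuous along monotone sequences.

## 3. Recovering the latent field

### 3.1. Assumptions and discussion

**(C.1)** $\mathbf X$ has a spectral density $f$, and its paths are a.s. locally $C^{2+\varepsilon}$ for some $\varepsilon\in(0,1)$.

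**(C.2)** In addition, $f$ is continuous and positive on a bounded open set $S$ with $|\partial S|=0$, and vanishes outside $S$.

Under (C.1) we set
$$\sigma=(2\pi)^{-d}|\{f>0\}|\in(0,\infty].$$
The field is then mixing and a.s. Morse, its derivatives of order at most two at distinct points are jointly non-degenerate, and every index has positive finite intensity. Under (C.2) the paths are entire and have spectrum in $\overline S$, and every derivative is $o(|t|)$ at infinity.

### 3.2. Below the threshold

**Theorem 1.** *Assume (C.1) and $qp\rho_{\mathcal L}<\sigma$. Let $\mathcal G$ be generated by the data, the indices of the observed points, and the signs of $X(z)$, $z\in\mathbb Z^d$. Then*
$$\int_{W_1}\mathbb E\operatorname{Var}\{X(t)\mid\mathcal G\}\,dt>0 .$$
*In particular, the data do not determine $\mathbf X$ up to sign.*

The proof is given in Appendix A.

### 3.3. Above the threshold

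**Theorem 2.** *Assume (C.2) and $qp\rho_{\mathcal L}>\sigma$.*

*(i) If $q=d+1$, the data determine $\mathbf X$.*

*(ii) If $q=d$ and $\mathcal L$ contains $0$ or $d$, the data determine $\mathbf X$ up to sign. If moreover $\mathcal L$ is not symmetric, they determine $\mathbf X$.*

The proof is given in Appendix C. For symmetric $\mathcal L$ the sign cannot be recovered from locations, since $\mathbf X$ and $-\mathbf X$ have the same pattern.

**Corollary 1.** *Assume (C.2), $d\rho_{\mathcal L}>\sigma$, and that $\mathcal L$ contains $0$ or $d$. For every bounded Borel set $B$, the configuration $\mathbf Y_{\mathcal L}\cap B$ is a.s. a function of $\mathbf Y_{\mathcal L}\setminus B$.*

To see this, choose a periodic open set $D$, disjoint from $B$, with a period so large that $dp\rho_{\mathcal L}>\sigma$. Then rescale space and apply Theorem 2(ii).

### 3.4. Main examples

For Matérn fields with $\nu>2$ and for the Bargmann–Fock field, $\sigma=\infty$. By Theorem 1 they are not determined even by all their critical points with heights and indices.

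For isotropic fields, $\rho_{\mathcal L}$ is an explicit multiple of $(\lambda_4/3\lambda_2)^{d/2}$, where $\lambda_k$ is the $k$th spectral moment; see [2] and [8, Table 1]. A flat spectrum on the unit ball has $\lambda_4/3\lambda_2=1/(d+4)$, which gives Table 1.

| | all critical points | extrema | maxima |
|---|---|---|---|
| $d=1$ | 0.775 / **1.549** | 0.775 / **1.549** | 0.387 / 0.775 |
| $d=2$ | **1.540** / **2.309** | 0.770 / **1.155** | 0.385 / 0.577 |
| $d=3$ | **2.712** / **3.616** | 0.669 / 0.892 | 0.334 / 0.446 |

*Table 1. The ratio $q\rho_{\mathcal L}/\sigma$ for a flat spectrum on a ball, without / with heights. The field is determined, at least up to sign, exactly in the bold cases.*

For a flat spectrum on the planar annulus $a<|\omega|<1$,
$$\frac{2\rho_{\{2\}}}{\sigma}=\frac{2(1+a^2+a^4)}{3\sqrt3\,(1-a^4)} .$$
The locations of the maxima therefore determine the field if $a>a_*$ and do not if $a<a_*$, where
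$$a_*=\Big(\frac{2\sqrt6-1}{2+3\sqrt3}\Big)^{1/2}\approx0.736 .$$

The random wave model, whose spectral measure is uniform on a sphere, has no spectral density. A separate and simpler argument, given in Appendix D, applies to it.

**Proposition 1.** *For the random wave model with $d\ge2$, the locations of the local maxima determine $\mathbf X$.*

## 4. Sampling at critical points

Assume (C.2) and let $\mathcal H=PW_S$. A stationary set $A$ of critical points, of any indices, is *regular* if there is a constant $M\ge1$ such that for all $y\in A$,
$$\|X''(y)^{-1}\|\le M,\qquad \sup_{B(y,1)}\|X'''\|\le M .$$
Then $|X'(t)|\ge|t-y|/(2M)$ on $B(y,M^{-2})$, so $A$ is uniformly separated. By the Plancherel–Pólya inequality, the operator
$$T_A:\mathcal H\to\ell^2(A),\qquad T_Ah=(j^1_yh)_{y\in A},$$
is bounded. Let $V(A)=\ker T_A$. Let $\mathcal R(A)=\ker T_A^*$, the space of linear *relations* between the samples.

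**Theorem 3.** *Assume (C.2), let $q\in\{d,d+1\}$, and let $A$ be regular. Almost surely, $V(A)=0$ or $\mathcal R(A)=0$. In particular, if $(\mathbf X,A)$ is ergodic,*
$$\operatorname{Dim}V(A)=\{\sigma-q\rho(A)\}_+,\qquad \operatorname{Dim}\mathcal R(A)=\{q\rho(A)-\sigma\}_+ .$$

The proof is given in Appendix B. The set $A$ may be selected with full knowledge of the field.

Theorem 3 does not by itself imply Theorem 2, because $\mathbf X$ is not square integrable. Indeed, $X'$ vanishes on $A$ even when $V(A)=0$. Appendix C uses the relations to exclude any second field with the same data.

## 5. Conclusion and perspectives

Three questions remain open here. First, we do not treat the equality $qp\rho_{\mathcal L}=\sigma$. Second, Theorem 2(ii) does not cover patterns made only of saddle points and observed without heights. Third, our recovery uses exact data in an unbounded region and is not constructive. Rates for bounded windows and noisy locations would be needed in applications.

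## Appendix A. Proof of Theorem 1

Suppose that the integral vanishes, and let $N=n^d$. We show that too many fields would then share the same data in $W_n$.

*Step 1: a local estimator.* Let $\mathbf s$ list the indices and signs in $W_n$. By martingale convergence and stationarity, there is an estimator $\Psi$, measurable with respect to $\mathbf s$ and the data in $W_n$, with
$$\mathbb E\|X-\Psi\|^2_{L^2(W_n)}=o(N).$$

*Step 2: unobserved directions.* Choose $\rho'>p\rho_{\mathcal L}$ and $\sigma'<\sigma$ with $\gamma=\sigma'-q\rho'>0$. The density $f$ is bounded below on some symmetric set $S'$ of finite measure with $(2\pi)^{-d}|S'|>\sigma'$.

The compression $K$ to $L^2(W_n)$ of the projection onto $PW_{S'}$ satisfies $0\le K\le1$, $\operatorname{Tr}K=(2\pi)^{-d}|S'|N$ and $\operatorname{Tr}(K-K^2)=o(N)$. Hence, for some $a>0$ and all large $n$, the covariance operator on $L^2(W_n)$ has at least $\sigma'N$ eigenvalues above $a^2$.

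Let $E$ be the span, in the Cameron–Martin space, of the first $\lceil\sigma'N\rceil$ Karhunen–Loève directions. Its norm satisfies $\|h\|_{L^2(W_n)}\ge a|h|$. For a configuration $\mathbf y\subset W_n$ of at most $\rho'N$ points, choose measurably a subspace $F_{\mathbf y}\subset E$ of dimension $m=\lfloor\gamma N\rfloor$ whose elements have zero 1-jets on $\mathbf y$.

Write $X=X_{\mathbf y}+\zeta$, where $\zeta$ is the component in $F_{\mathbf y}$. Let $\mathbb P_{\mathbf y}$ be the law of $\mathbf X$ conditioned on $X'=0$ on $\mathbf y$. Under $\mathbb P_{\mathbf y}$, the vector $\zeta$ is standard Gaussian and independent of $X_{\mathbf y}$. When $q=d+1$, the heights on $\mathbf y$ are functions of $X_{\mathbf y}$.

*Step 3: a weighted count.* For a function $x$, let $M(y,x)$ be one plus its $C^{2+\varepsilon}$ norm on the 1-neighbourhood of the unit cell containing $y$. Put
$$r(y,x)=\{|\det x''(y)|/M(y,x)^d\}^{1/\varepsilon}\le1 .$$
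By Taylor's formula, a critical point $y$ is the only one in the open ball $B\{y,r(y,x)\}$. The balls of half these radii are therefore disjoint, and $\sum r(y,x)^d\le\kappa N$ over the critical points in $W_n$. Define
$$J(\mathbf y,x)=\prod_{y\in\mathbf y}|\det x''(y)|,\qquad w(\mathbf y,x)=\prod_{y\in\mathbf y}r(y,x)^d .$$

We use the Kac–Rice formula with weights [3, Theorems 6.3–6.4], extended to measurable $\Phi\ge0$ by a monotone class argument:
$$\mathbb E\sum_{\mathbf y}\Phi(\mathbf y,X)=\int\mathbb E_{\mathbf y}\{J(\mathbf y,X)\Phi(\mathbf y,X)\}\,\mu(d\mathbf y).\tag{1}$$
The sum runs over finite sets of critical points in $W_n$. On $k$-point configurations, $\mu$ has density $1/k!$ times the density at $0$ of the gradient vector. Taking $\Phi=w$ gives
$$\int\mathbb E_{\mathbf y}(Jw)\,d\mu=\mathbb E\prod_y\{1+r(y,X)^d\}\le e^{\kappa N}.\tag{2}$$

*Step 4: a typical event.* Take $\mathbf y=\mathbf Y\cap W_n$. By ergodicity, $\#\mathbf y\le\rho'N$ with probability tending to one. On this event draw a standard Gaussian $G\in F_{\mathbf y}$, and otherwise set $G=0$. Put $X^*=X+G$ and $\zeta^*=\zeta+G$. We have the following bounds.

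- By the one-point Kac–Rice formula and Fernique's theorem, $\sum_{y\in\mathbf y}\{|\log|\det X''(y)||+M(y,X)\}$ has mean at most $\kappa N$.
- By Jensen's inequality, $\mathbb E\{M(y,G)\mid X\}\le\kappa$, because $G$ is distributed as a Gaussian component of $\mathbf X$.
- A polynomial $\Pi$ of degree at most $d$ in $d(d+1)/2$ standard Gaussians satisfies $|\Pi(0)|\le\kappa\|\Pi\|_{L^2}$ and $\mathbb P(|\Pi|\le s\|\Pi\|_{L^2})\le\kappa s^{1/d}$ [6]. Hence
$$\mathbb E\{\log^-|\det X^{*\prime\prime}(y)|\mid X\}\le\log^-|\det X''(y)|+\kappa .$$
- Since $F_{\mathbf y}\subset E$, the mean of $|\zeta^*|^2$ on this event is at most $\kappa N$.

By Markov's inequality, there is a $\kappa$ such that, for any $\eta>0$ and $n$ large, the following hold together with probability at least $1/2$:
$$\#\mathbf y\le\rho'N,\quad J(\mathbf y,X)\le e^{\kappa N}(Jw)(\mathbf y,X^*),\quad|\zeta^*|^2\le\kappa N,\quad\|X-\Psi\|_{L^2(W_n)}\le\eta\sqrt N .\tag{3}$$

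*Step 5: conclusion.* Bound the probability of (3) by summing over all sets $\mathbf y$ of at most $\rho'N$ critical points and over the at most $e^{\kappa N}$ values of $\mathbf s$. Then apply (1).

Fix $\mathbf y$, $\mathbf s$ and $X_{\mathbf y}$, which fixes $\Psi$. The last condition in (3) confines $\zeta$ to a set of volume at most $(\kappa\eta)^m$. On $\{|\zeta^*|^2\le\kappa N\}$, the joint density of $(\zeta,\zeta^*)$ is at most $e^{\kappa N}$ times the standard Gaussian density of $\zeta^*$. Integrating out $\zeta$ and using (2), we obtain
$$\tfrac12\le e^{\kappa N}(\kappa\eta)^m\int\mathbb E_{\mathbf y}(Jw)\,d\mu\le e^{\kappa N}(\kappa\eta)^{\lfloor\gamma N\rfloor}.$$
The constants do not depend on $\eta$ or $n$, so this fails for small $\eta$ and large $n$.

Finally, if $\mathbf X$ were determined up to sign, the sign of $X(0)$ would make it $\mathcal G$-measurable. ∎

## Appendix B. Proof of Theorem 3

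Let $\mathcal H_0$ be the dense subspace of $\mathcal H$ of functions with Fourier transform in $C_c^\infty(S)$. For a critical point $y$, put
$$u_y(g)=X''(y)^{-1}g'(y).$$
A *gradient relation* on $A$ is a sequence $\omega\in\ell^2(A;\mathbb R^d)$ with $\sum_y\omega_y\cdot g'(y)=0$ for all $g\in\mathcal H$. A non-zero gradient relation has infinite support, because a non-zero exponential polynomial cannot vanish on $S$. If $\mathcal R(A)=0$, there is no non-zero gradient relation on $A$.

We also need jets of higher order. For regular $A$ and bounded stationary orders $m_y\ge k_0$, let $T_{\mathbf m}h=(j_y^{m_y}h)_{y\in A}$, $V_{\mathbf m}=\ker T_{\mathbf m}$ and $\mathcal R_{\mathbf m}=\ker T^*_{\mathbf m}$. Write $\ell_y(h')$ for the vector with entries $\langle\ell_y,j_y^{m_y}\partial_ih\rangle$, $i\le d$.

### B.1. Auxiliary results

**Lemma 1.** *Almost surely, for all $\ell\in\mathcal R_{\mathbf m}$ and $h\in V_{\mathbf m}$, the sequence $\omega_y(\ell,h)=X''(y)^{-1}\ell_y(h')$ is a gradient relation on $A$.*

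*Proof.* The idea is to move the points slightly without changing the law of the system, so that its rank stays constant.

Let $T=T_{\mathbf m}$, and let $P$ and $Q$ be the projections onto $V_{\mathbf m}$ and $\mathcal R_{\mathbf m}$. Define
$$\dot T(g)h=-\Big\{\sum_iu_{y,i}(g)\,j_y^{m_y}\partial_ih\Big\}_{y\in A}.$$
Its operator norm is at most $\kappa\|g'\|_\infty$, and its trace norm is at most $\kappa\sum_y|g'(y)|$. By density, it suffices to prove that $Q\dot T(g)P=0$ a.s. for each fixed $g\in\mathcal H_0$. Suppose this fails. Put $g_z=g(\cdot-z)$ and $K_z=Q\dot T(g_z)P$ for $z\in\mathbb Z^d$.

*Step 1: choice of sites.* Since $\hat g$ has compact support and $|\hat g|^2\le\kappa f$, the $g_z$ form a Bessel sequence in the Cameron–Martin space. After scaling $g$, we may therefore write
$$X=X^\perp+\sum_z\xi_zg_z,$$
with i.i.d. standard Gaussians $\xi_z$ independent of $X^\perp$, all objects being stationary.

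The operator $K_0$ is of trace class, and $\|\sum_z\epsilon_zK_z\|\le\kappa$ whenever $|\epsilon_z|\le1$. Hence $\sum_z|\langle K_0,K_z\rangle|<\infty$ for the Hilbert–Schmidt inner product. Choose $c>0$, $M_0$ and $L$ such that, with positive probability,
$$|\xi_0|\le M_0,\qquad\langle K_0,K_0\rangle\ge2c,\qquad\sum_{|z|\ge L}|\langle K_0,K_z\rangle|\le c .$$
Take an independent stationary $L$-separated subset of $\mathbb Z^d$ of positive intensity. Let $G$ consist of its sites at which the shifted conditions hold. Then $\gamma=\mathbb P(0\in G)>0$.

*Step 2: resampling.* Divide each unit cell into equal cubes of diameter less than $M^{-2}$. The *code* records, for each cube, whether it contains a point of $A$, and the order of that point. It takes boundedly many values per cell.

For small $\theta>0$, let $\mathcal F_\theta$ be generated by $X^\perp$, the code, $G$, all the integers $\lfloor\xi_z/\theta\rfloor$, and the $\xi_z$ with $z\notin G$. Let $\hat\xi$ be a conditionally independent copy of $\xi$ given $\mathcal F_\theta$, and let $\hat X$ be the corresponding field. Then
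$$\hat X=X+\theta Z,\qquad Z=\sum_zv_zg_z,\qquad|v_z|\le\mathbf 1(z\in G).$$

The pair $(\hat X,\text{code})$ has the law of $(X,\text{code})$. So the cube of each $y\in A$ contains one critical point $\hat y$ of $\hat X$. The sampling operator $\hat T$ at these points satisfies $\operatorname{Dim}\ker\hat T=\operatorname{Dim}\ker T$. By regularity, $\hat y=y-\theta u_y(Z)+O(\theta^2)$ uniformly in $y$. Thus, in operator norm,
$$\hat T=T+\theta\dot T(Z)+O(\theta^2).$$

*Step 3: the resampled coordinates hardly move.* Let $\hat P$ be the projection onto $\ker\hat T$. Since $\|T\hat P\|\le\kappa\theta$, for every $\delta>0$,
$$\|(1-P)\hat P\|_2\le\tau\{\mathbf 1_{(0,\delta]}(|T|)\}^{1/2}+\kappa\theta/\delta .$$
As $\tau(P)=\tau(\hat P)$, we get $\|P-\hat P\|_2^2=2\|(1-P)\hat P\|_2^2\to0$ as $\theta\to0$.

The identities $QT=0$ and $\hat T\hat P=0$ give $Q\dot T(Z)\hat P=O(\theta)$. Hence $\|Q\dot T(Z)P\|_2\to0$. On the other hand, mass transport and $|v_0v_z|\le(v_0^2+v_z^2)/2$ give
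$$\|Q\dot T(Z)P\|_2^2=\mathbb E\sum_zv_0v_z\langle K_0,K_z\rangle\ge c\,\mathbb Ev_0^2 .$$
Let $\phi_z$ be the fractional part of $\xi_z/\theta$. Since $\mathbb Ev_0^2=2\,\mathbb E\operatorname{Var}(\phi_0\mid\mathcal F_\theta)$, this conditional variance tends to zero.

*Step 4: counting.* Fix $\eta$ with $\eta^2\le\gamma/4$. By martingale convergence there are a small $\theta$, a radius $R$ and stationary predictors $\bar\phi_z$ with $\mathbb E(\phi_z-\bar\phi_z)^2\le\eta^4$. Here $\bar\phi_z$ depends on $X^\perp$, on the integer parts, and on the code, $G$ and $(\xi_w)_{w\notin G}$ within distance $R$ of $z$.

Let $N=n^d$ with $n\ge R+1$. With probability at least $\gamma/4$, at least $\gamma N/2$ sites $z\in G\cap W_n$ satisfy $|\phi_z-\bar\phi_z|\le\eta$.

Take a union bound over this set of sites, and over the code and $G$ in the $R$-neighbourhood of $W_n$. There are at most $\kappa^N$ choices, with $\kappa$ independent of $\eta$, $\theta$ and $R$.

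For each fixed choice, condition on $X^\perp$, on the integer parts, and on the $\xi_w$ outside the chosen $G$. The predictors become constants. The $\phi_z$ at the chosen sites are independent, with densities at most $2$ when $|\xi_z|\le M_0$. Therefore
$$\gamma/4\le\kappa^N(4\eta)^{\gamma N/2},$$
which fails for small $\eta$ and large $n$. ∎

**Lemma 2.** *Let $U\subseteq\mathcal H$ be a stationary subspace, $C_0$ a regular set with $\rho(C_0)>0$, and $k\ge1$. There is a stationary $C\subseteq C_0$ with $\rho(C)>0$ and the following property. For $y\in C$, every element of $j^k_yU$ is the jet at $y$ of some $h\in U$ whose $k$-jets vanish on $C\setminus\{y\}$.*

*Proof.* Let $J_y$ be the orthogonal complement of $\ker j_y^k$ in $U$. Give the points of $C_0$ independent uniform labels $\beta_y$. Let $N_\delta$ be the closed span of the $J_{y'}$ with $\beta_{y'}<\delta$, and let $N_\delta(y)$ be the same span with $y'=y$ omitted.

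Since $\operatorname{Dim}N_\delta\le\kappa\delta$, we have $\bigcap_\delta N_\delta=0$. As $J_y$ is finite-dimensional, $J_y\cap N_\delta(y)=0$ for small $\delta$. This event does not involve $\beta_y$. So, for a small fixed $\delta$, the set
$$C=\{y:\beta_y<\delta,\ J_y\cap N_\delta(y)=0\}$$
has positive intensity. For $y\in C$, the space $U\ominus N_\delta(y)$ projects onto $J_y$, which is the claim. ∎

**Lemma 3.** *Let $A_0$ be regular with $\mathcal R(A_0)=0$ a.s., and let $U=V(A_0)$. Almost surely on $\{U\ne0\}$, every critical point $y\notin A_0$ satisfies $j^1_yU=\mathbb R^q$.*

*Proof.* For $k\ge k_0$, let $I_k(y)$ be the space of homogeneous polynomials of degree $k$ in $t-y$ whose $k$-jet at $y$ belongs to $j^k_yU$. Then $\dim j_y^nU=\sum_{k=k_0}^n\dim I_k(y)$. We first prove that a.s., for all critical points $y\notin A_0$,
$$\partial_iI_{k+1}(y)\subseteq I_k(y),\qquad i\le d,\ k\ge k_0 .\tag{4}$$

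*Step 1: an enlarged system.* Suppose that (4) fails for some $k$. It then fails on a regular set of positive intensity. Extract a subset $C$ by Lemma 2, applied with order $k+1$. Give order $1$ to $A_0$ and order $k$ to $C$.

Let $\mathcal N_y=(j^k_yU)^\perp$. By the choice of $C$, the orthogonal complement in $\ell^2(C)$ of the image of $U$ is $\bigoplus_{y\in C}\mathcal N_y$.

Restriction to $C$ maps $\mathcal R_{\mathbf m}$ into this complement, and it is injective because $\mathcal R(A_0)=0$. Both spaces have $\operatorname{Dim}$ equal to
$$\operatorname{Dim}\ell^2(C)-\operatorname{Dim}U+\operatorname{Dim}V_{\mathbf m},$$
so the image is dense. Hence the values $\ell_y\in\mathcal N_y$ of a relation can be prescribed at finitely many points of $C$.

*Step 2: infinite supports.* For $y\in C$, let $U_y$ consist of the $h\in V_{\mathbf m}$ whose $(k+1)$-jets vanish on $C\setminus\{y\}$. For $h\in U_y$, the gradient relation $\omega(\ell,h)$ of Lemma 1 is supported on $A_0\cup\{y\}$. It vanishes if $\ell_y=0$, since it is then supported on $A_0$.

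Let $E_y\subseteq A_0$ be the set of points at which one of these relations is non-zero. As (4) fails at $y$, there are $h\in U_y$ and $i$ with $j_y^k\partial_ih\notin j_y^kU$. By Step 1, some $\ell$ gives $\omega_y(\ell,h)\ne0$. So $E_y$ is infinite.

*Step 3: bounded overlap.* Suppose that $y'\in E_{y_1}\cap\dots\cap E_{y_n}$ for distinct $y_i\in C$. Choose $\ell^i$ and $h^i\in U_{y_i}$ with $\omega_{y'}(\ell^i,h^i)\neq0$. By Steps 1 and 2 we may modify $\ell^i$, keeping its value at $y_i$, so that $\ell^i_{y_j}=0$ for $j\ne i$.

Then $\omega_{y'}(\ell^i,h^j)\ne0$ exactly when $i=j$. This quantity depends on $\ell^i$ linearly and only through $\ell^i_{y'}\in\mathbb R^q$, so $n\le q$. By mass transport,
$$\mathbb E\sum_{y\in C\cap W_1}\#E_y\le q\rho(A_0)<\infty .$$
This contradicts Step 2 and proves (4).

*Step 4: growth.* Suppose that $j^1_yU\ne\mathbb R^q$. Then $I_1(y)$ is a proper subspace of the linear forms. Indeed, if $k_0=0$ and $I_0(y)=0$, then (4) gives $I_1(y)=0$.

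So $\partial_eI_1(y)=0$ for some direction $e$. By (4), every polynomial in every $I_k(y)$ is constant in that direction. The subspace $U_n$ of functions in $U$ whose derivatives of orders $0,\dots,n$ vanish at $y$ therefore has codimension $O(n^{d-1})$.

Let $b=\sup_S|\omega|$. By Bernstein's inequality, every $h\in U_n$ satisfies
$$|h(t)|\le\sqrt\sigma\,\|h\|\,\frac{(b|t-y|)^{n+1}}{(n+1)!}\le\sqrt\sigma\,2^{-n}\|h\|\qquad\text{for }|t-y|\le\frac n{6b}.$$
Hence the reproducing kernel of $U$ satisfies
$$\int_{B(y,n/6b)}K_U(t,t)\,dt=O(n^{d-1}).$$
But $t\mapsto K_U(t,t)$ is stationary and non-negative. By the ergodic theorem its spatial average is a.s. positive on $\{U\ne0\}$, a contradiction. ∎

### B.2. Proof of Theorem 3

Call a stationary subset of $A$ *free* if it a.s. has no non-zero relation. Starting from the empty set, construct increasing free sets $A_n$. At each step, add at least half of the supremum of the intensities that can be added, over all stationary extensions of the probability space.

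The union $A_\infty$ is free, because the range of $T_{A_\infty}$ has $\operatorname{Dim}$ at least $q\rho(A_n)\to q\rho(A_\infty)$. No set of positive intensity can be added to it, since such a set could have been added at every step.

Suppose that with positive probability $V(A)\neq0$ and $A\ne A_\infty$. On this event, Lemma 3 gives $j_y^1V(A_\infty)=\mathbb R^q$ for all $y\in A\setminus A_\infty$. Extract a subset $C$ of these points by Lemma 2. Testing against the functions that lemma provides, we see that any relation on $A_\infty\cup C$ vanishes on $C$, and hence everywhere. So $C$ can be added, a contradiction.

Thus $A=A_\infty$ and $\mathcal R(A)=0$ on $\{V(A)\neq0\}$. In the ergodic case one alternative holds a.s., and the formulas follow from
$$\operatorname{Dim}V(A)-\operatorname{Dim}\mathcal R(A)=\sigma-q\rho(A). \qquad ∎$$

## Appendix C. Proof of Theorem 2

### C.1. Auxiliary results

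Call a smooth function *admissible* if its spectrum lies in $\overline S$ and all its derivatives, including the function itself, are $o(|t|)$. The next lemma extends relations to such functions.

**Lemma 4.** *Let $A$ be regular. Almost surely, $\sum_y\langle\ell_y,j^1_y\Delta\rangle=0$ for all $\ell\in\mathcal R(A)$ and all admissible $\Delta$ with $(j^1_y\Delta)_y\in\ell^2(A)$.*

*Proof.* Let $S_n$ be the $1/n$-neighbourhood of $S$. For each $i\ge1$, take an independent, uniformly shifted grid of cubes of side $4^i$. Let $N_i$ be the $2^i$-neighbourhood of its faces.

Let $\mathcal R_n$ consist of the $\ell$ that annihilate the samples of $PW_{S_n}$ and vanish on $\bigcup_{i\ge n}N_i$. These spaces increase, and
$$\operatorname{Dim}\mathcal R(A)-\operatorname{Dim}\mathcal R_n\le|S_n\setminus S|+\kappa2^{-n}\to0 .$$
Their union is therefore dense in $\mathcal R(A)$, and we may assume $\ell\in\mathcal R_n$.

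Let $\psi$ be a Schwartz function with integral one and spectrum in $B\{0,1/(2n)\}$. Let $\Lambda_i$ be the cube of the $i$th grid containing $0$, and put $\chi_i=\mathbf 1_{\Lambda_i}*\psi$. Then $\chi_i\Delta\in PW_{S_n}$, so
$$\sum_y\langle\ell_y,j^1_y(\chi_i\Delta)\rangle=0 .$$

For $i\ge n$ and $y$ in the support of $\ell$, the distance $s$ from $y$ to $\partial\Lambda_i$ satisfies $s\ge2^i$ and $|y|\le\kappa s^2$. At such points, $\chi_i-\mathbf 1_{\Lambda_i}$ and its gradient are $O(s^{-m})$ for every $m$, uniformly in $i$. Hence $\sum_{y\in\Lambda_i}\langle\ell_y,j^1_y\Delta\rangle\to0$.

By the Borel–Cantelli lemma, $\Lambda_i\supseteq B(0,2^i)$ for all large $i$, which gives the claim. ∎

For $\ell\in\mathcal R(A)$, let $b_y\in\mathbb R^d$ denote the part of $\ell_y$ that acts on the gradient.

**Lemma 5.** *Let $k\ge1$, and let $\Delta$ be a random admissible function with $j^k_y\Delta=0$ for all $y\in\mathbf Y$. Let $A\subseteq\mathbf Y$ be regular, with $B(y,1/M)\subseteq D$ and $\|\Delta^{(k+1)}(y)\|\le M$ on $A$. Almost surely, for all $\ell\in\mathcal R(A)$ and $g\in\mathcal H$,*
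$$\omega_y=X''(y)^{-1}\Delta^{(k+1)}(y)[b_y,u_y(g),\dots,u_y(g),\cdot\,]\tag{5}$$
*is a gradient relation on $A$. Here $u_y(g)$ appears $k-1$ times.*

*Proof.* Write $\Delta=\Phi(X,\zeta)$ with $\zeta$ uniform and independent of $X$. We view $\Phi$ as taking values in the separable Banach space of $C^{k+2}$ functions whose derivatives up to that order are $o(|t|)$, with weight $(1+|t|)^{-1}$.

Fix $g\in\mathcal H_0$ and put $\Delta_\theta=\Phi(X+\theta g,\zeta)$. The law of $X+\theta g$ is equivalent to that of $X$, and converges to it in total variation as $\theta\to0$. So $\Delta_\theta$ is admissible, and its $k$-jets vanish on the observed pattern of $X+\theta g$. By Lusin's theorem, $\Delta_\theta\to\Delta$ in probability, hence a.s. along a sequence.

For small $\theta$, each $y\in A$ moves to a critical point $y_\theta\in D$ of $X+\theta g$ with the same index. We have
$$|y_\theta-y|\le\kappa\theta\sup_{B(y,1)}|g'|,\qquad (y-y_\theta)/\theta\to u_y(g).$$
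Taylor's formula at $y_\theta$ gives
$$\theta^{-k}\Delta_\theta'(y)\to\frac1{k!}\Delta^{(k+1)}(y)[u_y(g),\dots,u_y(g),\cdot\,].$$
If $q=d+1$, it also gives $\theta^{-k}\Delta_\theta(y)\to0$. These sequences are dominated by a rapidly decreasing function of $y$. Applying Lemma 4 to $\Delta_\theta$ and passing to the limit, we get
$$\sum_y\Delta^{(k+1)}(y)[b_y,u_y(g),\dots,u_y(g)]=0 .$$
By continuity this holds a.s. for all $g\in\mathcal H$ simultaneously. Polarization in $g$ gives (5). ∎

### C.2. Proof of Theorem 2

Let $\tilde{\mathbf X}$ be a conditionally independent copy of $\mathbf X$ given the data. It suffices to show that $\tilde{\mathbf X}=\mathbf X$ in case (i), and $\tilde{\mathbf X}=\pm\mathbf X$ in case (ii).

Pass to an ergodic component of the pair. Both marginals are unchanged, since $\mathbf X$ is ergodic, and the two fields still have the same data.

*Step 1: choice of a set.* For given $\Delta$ and $k$, let $\mathbf Y^M$ be the set of points of $\mathbf Y$ that satisfy the bounds of Section 4 and Lemma 5. These sets increase to $\mathbf Y$, so $q\rho(\mathbf Y^M)>\sigma$ for large $M$.

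Let $A$ be an independent thinning of $\mathbf Y^M$ whose excess $q\rho(A)-\sigma$ is positive and as small as required below. Independent thinning preserves ergodicity. If a property of $(\mathbf X,\tilde{\mathbf X},y)$ holds a.s. on $A$, it holds a.s. on $\mathbf Y^M$. If this is so for all large $M$, it holds on $\mathbf Y$.

Let $C$ be a further independent thinning of $A$ with
$$q\rho(C)=q\rho(A)-\sigma .\tag{6}$$
By Theorem 3, $\mathcal R(A\setminus C)=0$. So the restriction map $\mathcal R(A)\to\ell^2(C)$ is injective and, by comparing dimensions, has dense range. In particular, at each $y\in A$ the vector $b_y$ takes all values in $\mathbb R^d$ as $\ell$ ranges over $\mathcal R(A)$.

*Step 2: proof of (i).* Let $\Delta=\tilde X-X$, whose 1-jets vanish on $\mathbf Y$. Suppose that its $k$-jets do. Choose $A$ with
$$d\rho(A)<\sigma<(d+1)\rho(A).$$
By Theorem 3 applied with $q=d$, there is no non-zero gradient relation on $A$. So (5) vanishes. As $b_y$ and $u_y(g)$ are arbitrary, $\Delta^{(k+1)}=0$ on $A$, and hence on $\mathbf Y$. By induction and analyticity, $\Delta=0$.

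From now on, $q=d$ and $\mathcal L$ contains $0$ or $d$.

*Step 3: the Hessians have a constant relative spectrum.* Put $\Gamma_y=X''(y)^{-1}\tilde X''(y)$. By Lemma 5 with $k=1$ and $\Delta=\tilde X$, the block diagonal operator $\Gamma$ preserves $\mathcal R(A)$.

Let $C$ satisfy (6), with retention probabilities that may depend on $\Gamma_y$. Write the restriction map in polar form $O\Theta$, with $O$ unitary and $\Theta\ge0$ injective. Then $\Theta\Gamma^n=\Gamma_1\Theta$ on $\mathcal R(A)$, where $\Gamma_1=O^*(\Gamma^n|_{\ell^2(C)})O$.

On the range of $\Pi_\delta=\mathbf 1_{[\delta,\infty)}(\Theta)$, the operator $\Theta$ is invertible. So $\Pi_\delta\Gamma^n\Pi_\delta$ and $\Pi_\delta\Gamma_1\Pi_\delta$ are similar and have the same trace $\tau$. Letting $\delta\to0$,
$$\tau(\Gamma^n|_{\mathcal R(A)})=\mathbb E\sum_{y\in C\cap W_1}\operatorname{tr}\Gamma_y^n .$$

The left side does not depend on $C$. Perturb the constant retention probability by a small multiple of the centered variable $\operatorname{tr}\Gamma_y^n$. This preserves (6) and shows that the variable has zero variance. Hence all the $\Gamma_y$, $y\in\mathbf Y$, have the same deterministic characteristic polynomial $\chi$.

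*Step 4: identification of $\chi$.* By the Kac–Rice formula, at a typical point of $\mathbf Y$ each of the Hessians $H$ and $\tilde H$ has density proportional to
$$|\det H|\,\mathbf 1(\text{index of }H\in\mathcal L)\,e^{-\mathcal Q(H)/2},$$
where
$$\mathcal Q(H)=\min\Big\{\int\phi^2f:\ \int\omega\omega^\top\phi(\omega)f(\omega)\,d\omega=H\Big\}.$$
The ratio $|\det\tilde H/\det H|$ is constant and the two laws agree, so this ratio equals $1$.

We claim that $\mathcal Q$ has exactly two minimizers on $\{|\det H|\ge1\}$, of the form $\pm H_*$ with $H_*$ positive definite. Let $H$ be a minimizer, with optimal $\phi$, and let $H^+$ be the matrix associated with $|\phi|$. If $\phi$ took both signs, $H^+\pm H$ would be positive definite. We would then have $|\det H|<\det H^+$ and $\mathcal Q(H^+)\le\mathcal Q(H)$, and rescaling $H^+$ would contradict minimality. So minimizers are definite. Uniqueness up to sign follows because $\mathcal Q$ is strictly convex and $\{H>0:\det H\ge1\}$ is convex.

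At least one of $\pm H_*$ has its index in $\mathcal L$. Condition on $|\det H|=|\det\tilde H|\ge s^d$ and let $s\to\infty$. By Laplace's method, both $H/s$ and $\tilde H/s$ approach $\{\pm H_*\}$ in probability. Thus $\chi(\lambda)=(\lambda-\epsilon)^d$ for some $\epsilon\in\{-1,1\}$.

At an extremum, $X''(y)$ is definite, so $\Gamma_y$ is diagonalizable and equals $\epsilon I$. Choose the excess of $A$ so small that the saddle points in $A$ have intensity less than $\sigma/d$. For $\ell\in\mathcal R(A)$, the relation $(\Gamma-\epsilon)\ell$ is supported on these saddle points, so it vanishes by Theorem 3. By Step 1, $\Gamma_y=\epsilon I$ on $A$, and hence on $\mathbf Y$.

*Step 5: higher derivatives.* Let $\Delta=\tilde X-\epsilon X$, whose 2-jets vanish on $\mathbf Y$. Suppose that its $k$-jets do, for some $k\ge2$. Choose $A$ with $\sigma<d\rho(A)<2\sigma$, and split it by fair coins into $A_1$ and $A_2$. By Theorem 3, $\mathcal R(A_1)=\mathcal R(A_2)=0$ and $V(A_1)\ne0$.

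For $g\in V(A_1)$, the relation (5) vanishes on $A_1$, and therefore everywhere. At $y\in A_2$, the vector $b_y$ is arbitrary by Step 1, and $u_y(g)$ is arbitrary by Lemma 3. So $\Delta^{(k+1)}=0$ on $A_2$, and hence on $\mathbf Y$.

By induction and analyticity, $\Delta$ is constant. Its spatial average is zero, so $\tilde{\mathbf X}=\epsilon\mathbf X$.

Finally, $\epsilon=-1$ forces $\mathbf Y_{\mathcal L}\cap D=\mathbf Y_{d-\mathcal L}\cap D$. Every index occurs in $D$, so $\mathcal L$ must then be symmetric. ∎

## Appendix D. Proof of Proposition 1

Let $F$ be the spectral measure, uniform on a sphere $\Sigma$. Translations act on the $n$th Wiener chaos with spectral type $F^{*n}$ [19, Chapter 14]. For $d\ge2$ and $n\neq1$, this measure gives no mass to $\Sigma$. So the spectral projection associated with $\Sigma$ is the projection onto the first chaos.

The square integrable functions of $\mathbf Y_{\{d\}}$ form a closed translation invariant subspace. It is therefore stable under this projection.

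Let $N$ be the number of maxima in $B(0,r)$. The projection of $\min(N,n)$ is rotation invariant, so it equals $c_nX(0)$ with
$$c_n=\mathbb E\{\min(N,n)X(0)\}.$$
The Helmholtz equation makes $X$ a positive multiple of $-\operatorname{tr}X''$, so $X>0$ at non-degenerate maxima. By the Kac–Rice formula, $\mathbb E\{NX(0)\}>0$ for small $r$. By dominated convergence, $c_n>0$ for large $n$.

Hence $X(0)$ is a function of $\mathbf Y_{\{d\}}$. Stationarity and continuity give the whole field. ∎
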